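\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Uniquely Completable Patterns in Rank at Least Three that Are
Ill-Conditioned at Every Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a pattern of observed entries locally determines a generic low-rank matrix can be read from the rank of the completion matrix of Singer and Cucuringu, who tested this rank iteratively and asked for a preconditioner. For every fixed rank $d\geq 3$, and for both rectangular and Gram matrices, we construct bounded-degree patterns on $n$ vertices that determine every generic matrix uniquely, but whose completion matrix has condition number at least $2^{\Omega(n)}$ at {\em every} realization. The bound survives multiplication on both sides by any preconditioners, even ones tailored to the realization, that couple only indices within graph distance $cn$, where $c=c(d)>0$. On the same patterns, every matrix in the class is exponentially sensitive to worst-case absolute errors in the observed entries. The bound for preconditioners extends to rigidity matrices in dimension $d\geq 4$. For fixed $d$, its exponent and its distance are optimal up to constant factors, and for rectangular matrices it fails in ranks one and two. The obstruction is a linear system that is nonsingular for all nonzero scalar parameters, but becomes singular when the parameters very slightly fail to commute.
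\end{abstract}

\section{Introduction}

Suppose that a pattern of observed entries determines almost every matrix of rank $d$. Must it determine at least one of them stably? Measured entries carry errors, and the computations that certify uniqueness are often rounded, so the practical value of a uniqueness certificate depends on the answer.

Singer and Cucuringu \cite{SC} showed that local uniqueness is governed by the rank of a sparse Jacobian, the {\em completion matrix} $C_G(p)$. Here $G$ is the graph of observed positions and $p$ is a realization of its $n$ vertices in $\R^d$. Their test draws $p$ at random and examines the rank with the iterative solver LSQR. They point out that tiny singular values could defeat the test, report that such values were rare in their experiments, and ask for a preconditioner for completion and rigidity matrices \cite[Section 3.1]{SC}. There is much freedom to exploit. Since the property being tested belongs to the graph, one may choose the most favorable realization and then fit a preconditioner to it.

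Much of the later work on fixed patterns concerns exact uniqueness \cite{JJT,KTT,Bernstein,GJJV}. Stability has been proved for random patterns and incoherent matrices \cite{CP}, and for rank one and some structured patterns \cite{CD,Cosse}. On the negative side, Krahmer and St\"oger \cite{KS} showed that nuclear norm minimization can amplify adversarial noise by a polynomial factor, and Kelner, Koehler, Meka, and Rohatgi \cite{KKMR} found limits to preconditioning in sparse regression. Two lines of work are closest to ours. Kyng and Zhang \cite{KZ} encoded general linear systems in planar truss stiffness matrices; their reduction chooses the coordinates, so it does not exclude a good realization of the same graph. Jord\'an and Tanigawa \cite{JT} and Lew, Nevo, Peled, and Raz \cite{LNPR} optimize over realizations in their study of the normalized rigidity matrix. The latter authors conjectured that every rigid graph has a realization with spectral gap $\Omega(n^{-2})$.

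We show that some graphs admit neither a good realization nor a good local preconditioner. For each fixed $d\geq 3$ we construct graphs of bounded degree that determine every generic rank-$d$ matrix uniquely, and yet satisfy
\[
\kappa\bigl(L\,C_G(p)\,M\bigr)\geq 2^{\Omega(n)}
\]
for every $p$ and all matrices $L,M$ that couple only indices within distance $cn$ in $G$, where $c=c(d)>0$ (Theorem \ref{thm:main}). This class contains diagonal and vertex-block scalings, polynomial preconditioners of degree up to $cn$, and approximate inverses supported on neighborhoods of that radius. The completion problem itself is unstable on these graphs. For every matrix $X$ of rank at most $d$ and every $\delta>0$, another such matrix agrees with $X$ to within $\delta$ on the observed entries and differs by $2^{\Omega(n)}\delta$ elsewhere (Theorem \ref{thm:noise}). Both results hold for rectangular and for Gram matrices, and the first extends to rigidity in dimension $d\geq4$ (Theorem \ref{thm:rigid}).

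The difficulty is that we choose only the graph. All coefficients of $C_G(p)$ are then chosen by an opponent, who can usually cancel any amplification we build. Our graphs route two signals through the same coefficients, so that the opponent's choices cancel and exact constants remain. To handle preconditioners, we multiply the signals on two long paths by $2\times2$ matrices that are close to the identity and do not commute. This makes the rows of the completion matrix dependent, and no local operator can remove the dependence.

Several ingredients are classical. The use of fully observed blocks to reveal linear relations is standard in matrix completion \cite{KTT}, and our construction of constants is in the spirit of von Staudt. The central linear system perturbs the generic $3\times3$ skew-symmetric matrix, the basic example in which commutative and noncommutative rank differ \cite{FR}. The twisting is that of a connection on a graph \cite{Kenyon}. The passage from rectangular to Gram matrices follows \cite{JJT}, and the use of quadrics to move bipartite frameworks goes back to Bolker and Roth \cite{BR}.

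Section \ref{sec:defs} collects definitions and known results. Section \ref{sec:net} constructs the linear system, and Section \ref{sec:graphs} builds it into a graph. Rectangular and Gram matrices are treated in Section \ref{sec:completion}, and rigidity matrices in Section \ref{sec:rigid}. Section \ref{sec:upper} gives the matching upper bounds, and Section \ref{sec:summary} discusses what remains open.

\section{Completion and conditioning: basic definitions and results}
\label{sec:defs}

Let $G=(V,E)$ have $n$ vertices and $m$ edges. A {\em realization} assigns a vector $p_x\in\R^d$ to each vertex. It is {\em generic} if its coordinates are algebraically independent over $\mathbb{Q}$. Put $X_{xa}=p_x\cdot p_a$. In the {\em Gram} case we wish to recover all these products from those with $xa\in E$, and loops are allowed. In the {\em rectangular} case $G$ is bipartite, its classes are called rows and columns and have at least $d$ vertices each, and we wish to recover the products of rows with columns.

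The {\em completion matrix} $C_G(p)$ and the {\em rigidity matrix} $R_G(p)$ are the $m\times dn$ matrices whose rows are, respectively, the linear forms
\[
\dot p_x\cdot p_a+p_x\cdot\dot p_a
\qquad\mbox{and}\qquad
(p_x-p_a)\cdot(\dot p_x-\dot p_a),\qquad xa\in E .
\]
The graph is {\em locally completable} if the generic rank of $C_G(p)$ is $dn-\binom d2$ in the Gram case, or $dn-d^2$ in the rectangular case. In the rectangular case the generic null space then consists of the motions $\dot p_x=Sp_x$ on rows and $\dot p_a=-S^Tp_a$ on columns, with $S\in\R^{d\times d}$. The graph is {\em rigid} if the generic rank of $R_G(p)$ is $dn-\binom{d+1}2$. We add the word {\em minimally} when this rank equals $m$. The graph is {\em globally completable} if, for every generic $p$, each realization with the same products on $E$ gives the same matrix. We use two standard facts about generic rigidity. Adding a vertex with at most $d$ edges preserves independence of the rows of $R_G(p)$, and two rigid graphs with at least $d$ common vertices have a rigid union.

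Singular values are written $\sigma_1\geq\sigma_2\geq\cdots$. For a completion or rigidity matrix of generic rank $r$, preconditioned or not, the {\em condition number} is $\kappa=\sigma_1/\sigma_r$, with $\kappa=\infty$ if $\sigma_r=0$. A perturbation of relative norm $1/\kappa$ lowers the rank below $r$. A computation that is only known to be exact for a matrix within that distance therefore cannot certify rank $r$.

A left preconditioner $L\in\R^{m\times m}$ has {\em range at most $\ell$} if $L_{ee'}\neq0$ only when some endpoint of $e$ is within distance $\ell$ in $G$ of some endpoint of $e'$. A right preconditioner $M\in\R^{dn\times dn}$ has range at most $\ell$ if its $d\times d$ block $M_{xy}$ is nonzero only when $x$ and $y$ are within distance $\ell$. For example, diagonal matrices have range $0$, and a polynomial of degree $\ell$ in $C_G(p)C_G(p)^T$ has range at most $\ell$. Nothing else is assumed about $L$ and $M$.

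The next two theorems are needed only in Section \ref{sec:upper}. A closed trail in an oriented graph is {\em alternating} if its edges are traversed alternately forward and backward.

\begin{theorem}[Bernstein \cite{Bernstein}]\label{thm:bernstein}
For a bipartite graph $G$ and generic $p$ in $\R^2$, the rows of $C_G(p)$ are independent if and only if $G$ has an acyclic orientation with no alternating closed trail.
\end{theorem}

\begin{theorem}[Fiedler \cite{Fiedler}]\label{thm:fiedler}
The nonzero Laplacian eigenvalues of a simple graph on $n$ vertices lie between $4\sin^2(\pi/2n)$ and $n$.
\end{theorem}

\section{Networks of linear equations}
\label{sec:net}

A {\em network} is a connected simple graph $\Gamma$ of maximum degree at most $3$, with oriented edges, that carries a linear system of the following kind. We speak of its {\em nodes} and {\em arcs}, reserving vertices and edges for $G$.

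Each node $v$ has unknowns $\xi_1(v),\xi_2(v),\xi_3(v)$, and we write $\xi_0=-\xi_1-\xi_2-\xi_3$. It also has a set $T_v\subseteq\{0,1,2,3\}$ of {\em tests}, which are the equations $\xi_i(v)=0$ for $i\in T_v$. Each arc $e$ from $v$ to $v'$ has a {\em type} $(i,j)\to(i',j')$, with indices in $\{1,2,3\}$, $i\neq j$ and $i'\neq j'$. It contributes the two equations
\begin{equation}\label{eq:arc}
\xi_{i'}(v')=g_e\,\xi_i(v),\qquad \xi_{j'}(v')=g_e\,\xi_j(v),
\end{equation}
where the {\em gain} $g_e$ is a nonzero real number that we do not control. Let $N$ be the coefficient matrix of the system. The network is {\em regular} if $N$ is square and is nonsingular for every choice of nonzero gains. Squareness means that
\begin{equation}\label{eq:square}
\sum_v\bigl(|T_v|-3\bigr)+2\cdot\#\mbox{arcs}=0 .
\end{equation}

\subsection{A nearly singular network}

We first produce constants. A {\em $\mu$-branch} at $(v;i,j)$ is either a single test at $v$, or a tree of new nodes joined to $v$ by one arc. It must have one equation more than it has new unknowns. Moreover, for any gains and any given $\xi(v)$, its equations must be solvable exactly when $\xi_i(v)=\mu\,\xi_j(v)$, and then uniquely. The test $\xi_i(v)=0$ is a $0$-branch, and three rules give further branches.
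\begin{enumerate}
\item[(a)] If $\nu\neq0$, a $\nu$-branch at $(v;j,i)$ is a $\nu^{-1}$-branch at $(v;i,j)$.
\item[(b)] Add an arc of type $(i,j)\to(1,2)$ from $v$ to a new node $v'$, the test $\xi_0(v')=0$, and a $\nu$-branch at $(v';3,2)$. This is a $(-1-\nu)$-branch.
\item[(c)] Add the same arc and node, a $\nu$-branch at $(v';1,3)$, and a $\nu'$-branch at $(v';3,2)$. This is a $\nu\nu'$-branch.
\end{enumerate}
Indeed, in (b) and (c) the arc determines $\xi_1(v')$ and $\xi_2(v')$, and the branch at $(v';3,2)$ determines $\xi_3(v')$. The remaining condition is the stated one, multiplied by the gain of the arc.

Fix $k\geq10$ and put $\theta=4^{-k}$. Starting from $0$, the rules give successively $-1$, $1$, $-2$, $(-2)^{2k}$, $\theta$ and $-1-\theta$, using $O(k)$ nodes. The last step is an application of (b), and we call its new node $v^*$. Set
\[
\mu_1=-1-\theta,\qquad \mu_2=-1,\qquad \mu_3=1 .
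\]

The network $\Gamma_k$ has two nodes $v^-,v^+$ and three internally disjoint paths from $v^-$ to $v^+$, each with $k$ arcs. Read the indices $1,2,3$ cyclically. On path $i$:
\begin{itemize}
\item the first arc has type $(i,i+1)\to(1,2)$, and its head $v_i$ carries a $\mu_i$-branch at $(v_i;3,2)$;
\item the second arc has type $(1,3)\to(1,2)$, the last has type $(1,2)\to(i,i+2)$, and the others have type $(1,2)\to(1,2)$;
\item every interior node other than $v_i$ carries the test $\xi_3=0$.
\end{itemize}
Thus $\Gamma_k$ has $\Theta(k)$ nodes, maximum degree $3$ and girth $2k$.

Let $\eta>0$ satisfy $\eta^4=\theta^2/(1+\theta)$, so that $\eta\leq2^{-k}$, and put
\[
\rho_1=\begin{pmatrix}1&\eta\\0&1\end{pmatrix},\qquad
\rho_2=\begin{pmatrix}1&0\\\eta&1\end{pmatrix}.
\]
Let $\rho_e=\rho_i$ on the first arc of path $i$ for $i=1,2$, and $\rho_e=I$ on all other arcs. The {\em twisted system} has unknowns $\xi_i(v)\in\R^2$, the same tests, and $g_e\rho_e$ in place of $g_e$ in (\ref{eq:arc}).

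\begin{proposition}\label{prop:net}
The network $\Gamma_k$ is regular. For every choice of nonzero gains:
\begin{enumerate}
\item[(i)] the twisted system has a nonzero solution;
\item[(ii)] if the test $\xi_0(v^*)=0$ of the untwisted system is replaced by $\xi_0(v^*)=\tau$, then the solution has $\xi_1(v^*)=\tau/\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The three paths have $3k-1$ nodes. Their arcs give $6k$ equations, and each of the $3k-3$ interior nodes has a test or a branch. Hence $N$ is square.

Let $\gamma_i$ be the product of the gains on path $i$, and write $\xi^\pm=\xi(v^\pm)$. The values at the interior nodes and on the branches are uniquely determined by $\xi^-$. Eliminating them leaves
\begin{equation}\label{eq:reduced}
\xi^+_i=\gamma_i\,\xi^-_i,\qquad \xi^+_{i+2}=\mu_i\gamma_i\,\xi^-_{i+1},\qquad i=1,2,3 .
\end{equation}
Eliminating $\xi^+$ gives
\begin{equation}\label{eq:skew}
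\gamma_3\xi^-_3=\mu_1\gamma_1\xi^-_2,\qquad
\gamma_1\xi^-_1=\mu_2\gamma_2\xi^-_3,\qquad
\gamma_2\xi^-_2=\mu_3\gamma_3\xi^-_1 .
\end{equation}
The solutions therefore correspond bijectively to those of
\begin{equation}\label{eq:word}
\xi^-_3=(1+\theta)\,\gamma_3^{-1}\gamma_1\gamma_2^{-1}\gamma_3\gamma_1^{-1}\gamma_2\,\xi^-_3 .
\end{equation}
For scalar gains this reads $\xi_3^-=(1+\theta)\xi_3^-$, which proves regularity.

The same elimination applies to the twisted system. There the product of the six factors in (\ref{eq:word}) is $\rho_1\rho_2^{-1}\rho_1^{-1}\rho_2$. It has determinant $1$ and trace
$2+\eta^4=(1+\theta)+(1+\theta)^{-1}$. Hence $(1+\theta)^{-1}$ is one of its eigenvalues, and (i) follows.

In (ii), all the equations (\ref{eq:reduced}) persist except the one containing $\mu_1$. The last two equations of (\ref{eq:skew}) then give $\gamma_1\xi_2^-=-\gamma_3\xi_3^-=-\xi_3^+$. If $g$ is the first gain on path $1$, then $\xi_2(v_1)=g\xi_2^-$ and $\xi_3^+=(\gamma_1/g)\xi_3(v_1)$. Thus $\xi_3(v_1)=-\xi_2(v_1)$, and so $\xi_1(v^*)=-\xi_2(v^*)$. Since $\xi_3(v^*)=\theta\xi_2(v^*)$, we obtain $\tau=\xi_0(v^*)=\theta\xi_1(v^*)$.
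\end{proof}

\subsection{Twisted matrices}

For an arc $e$ from $v$ to $v'$, put $\rho(v',v)=\rho_e$ and $\rho(v,v')=\rho_e^{-1}$. Two nodes $v,w$ at distance less than $k$ are joined by a unique path of length less than $k$, because the girth is $2k$. If this path is $v=w_0,\ldots,w_j=w$, put $\rho(v,w)=\rho(w_0,w_1)\cdots\rho(w_{j-1},w_j)$.

Suppose that every row and column of a matrix $A$ has a {\em position}, which is a node of $\Gamma_k$. The {\em width} of $A$ is the largest distance between the positions of the row and the column of a nonzero entry. If the width is less than $k$, define $A^\rho$ by replacing each entry $A_{ij}$ with the $2\times2$ block $A_{ij}\rho(v,w)$, where $v,w$ are the positions of $i,j$. Zero entries become zero blocks.

\begin{lemma}\label{lem:twist}
If the widths of $A$ and $B$ sum to less than $k$, then $(AB)^\rho=A^\rho B^\rho$. If $A$ has $m$ rows and width less than $k$, and the rows of $A^\rho$ are dependent, then
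\[
\sigma_m(A)\leq3\sqrt m\,2^{-k}\,\sigma_1(A).
\]
\end{lemma}

\begin{proof}
Concatenate paths from $v$ to $v'$ and from $v'$ to $v''$, of total length less than $k$, and cancel all backtracking. The result is the unique path of length less than $k$ from $v$ to $v''$. Hence $\rho(v,v')\rho(v',v'')=\rho(v,v'')$, which proves the first claim.

Each $\rho(v,w)$ is a product of at most two of the matrices $\rho_i^{\pm1}$, so $\|\rho(v,w)-I\|_F\leq2\eta+\eta^2\leq3\eta$. If the rows of $A^\rho$ are dependent, then
\[
\sigma_m(A)=\sigma_{2m}(A\otimes I_2)\leq\|A\otimes I_2-A^\rho\|_F\leq3\eta\|A\|_F\leq3\eta\sqrt m\,\sigma_1(A).
\]
\end{proof}

\section{From networks to graphs}
\label{sec:graphs}

\subsection{Frames and links}

For an integer $D\geq3$ we now build a bipartite graph $G_0=G_0(k,D)$ that enforces the equations of $\Gamma_k$. A {\em block} is a complete bipartite graph with $D+1$ vertices in one class and $D$ in the other.

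For each node $v$, take a block with columns $c_0,\ldots,c_D$ and rows $r_1,\ldots,r_D$, called the {\em frame} of $v$. Add a row $u_v$, and join it to $c_4,\ldots,c_D$ and to the $c_i$ with $i\in T_v$.

Given vertices $x,y$ of one class and $a,b$ of the other, a {\em link} $[x,y\,|\,a,b]$ has new vertices $w_1,\ldots,w_{D-1}$ in the class of $x$ and $z_1,\ldots,z_D$ in the class of $a$. Its edges are those of the block $\{x,y,w_1,\ldots,w_{D-1}\}\times\{z_1,\ldots,z_D\}$, together with all $w_ja$ and $w_jb$.

Consider an arc from $v$ to $v'$ of type $(i,j)\to(i',j')$. Write $u=u_v$, $a=c_i$, $b=c_j$ in the frame of $v$, and $u'=u_{v'}$, $a'=c_{i'}$, $b'=c_{j'}$ in the frame of $v'$. Add new rows $s,t,s',t'$ and new columns $f,h$. Join $t$ to all columns of the frame of $v$ except $a,b$, and $t'$ to all columns of the frame of $v'$ except $a',b'$. Then add eight links:
\[
\begin{array}{llll}
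1:\ [u,s\,|\,a,b], & 2:\ [s,t\,|\,b,h], & 3:\ [a,f\,|\,s,t], & 4:\ [f,h\,|\,t,t'],\\[2pt]
1':\ [u',s'\,|\,a',b'], & 2':\ [s',t'\,|\,b',h], & 3':\ [a',f\,|\,s',t'], & 5:\ [s,s'\,|\,f,h].
\end{array}
\]
Doing this for every arc completes $G_0$.

The vertices created for a node $v$, or for an arc leaving $v$, are given position $v$. Each position holds $\Theta(D)$ vertices, and every edge joins equal or adjacent positions. A {\em local extension} of $G_0$ is a graph obtained by adding further edges, possibly loops, between equal or adjacent positions. It has $\Theta(Dk)$ vertices and maximum degree $O(D)$, with absolute constants. Each edge is given the position of one of its endpoints.

\subsection{The linear relations of the graph}

Let $p$ be generic. One computation will serve three purposes, so we attach a vector $q_x\in\R^D$ to each vertex, and a quantity $Y_{xa}=Y_{ax}$ to each pair of vertices, in three ways:
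\begin{enumerate}
\item[(E)] $D=d$, $q_x=p_x$, and $Y_{xa}$ is the entry $X_{xa}$;
\item[(C)] $D=d$, $q_x=p_x$, and $Y_{xa}$ is the form $\dot p_x\cdot p_a+p_x\cdot\dot p_a$;
\item[(R)] $D=d+1$, $q_x=(p_x,1)$, and $Y_{xa}$ is the form $(p_x-p_a)\cdot(\dot p_x-\dot p_a)$.
\end{enumerate}
In the last two cases
\begin{equation}\label{eq:phi}
Y_{xa}=\phi_x(q_a)+\phi_a(q_x),
\end{equation}
where $\phi_x$ is the linear functional on $\R^D$ with coefficient vector $\dot p_x$ in (C), and $(-\dot p_x,\ \dot p_x\cdot p_x)$ in (R).

Any $D$ of the vectors $q_x$ form a basis. Thus a block $W\times Z$ with $|W|=D+1$ has a relation $\sum_{x\in W}\alpha_xq_x=0$, unique up to scale, with every $\alpha_x\neq0$. In (E), the ratios of the $\alpha_x$ are rational functions of the entries of the block, and $\sum_x\alpha_xY_{xa}=0$ for every vertex $a$. In (C) and (R), write $q_a=\sum_{z\in Z}\zeta_zq_z$. Then (\ref{eq:phi}) gives
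\[
\sum_{x\in W}\alpha_xY_{xa}=\sum_{x\in W}\alpha_x\phi_x(q_a)=\sum_{z\in Z}\zeta_z\sum_{x\in W}\alpha_xY_{xz}.
\]
Write $F\equiv F'$ if $F-F'$ is a rational expression over $\mathbb{Q}$ in the $Y_e$, $e\in E(G_0)$, in case (E), or a real linear combination of them in cases (C) and (R). In all three cases
\begin{equation}\label{eq:block}
\sum_{x\in W}\alpha_xY_{xa}\equiv0,
\end{equation}
and only edges of the block are involved.

Write the relation of a frame as $\sum_i\lambda_iq_{c_i}=0$, with $\lambda_0=1$. For a row $x$, put $\bar Y_{xc_i}=\lambda_iY_{xc_i}$ on frame columns and $\bar Y_{xa}=Y_{xa}$ on all other columns.

\begin{lemma}\label{lem:rel}
Put $\xi_i(v)=\bar Y_{u_vc_i}$ for $i=1,2,3$. There are nonzero gains for which $N\xi=\psi$, where each component of $\psi$ is $\equiv0$, with the following properties.
\begin{enumerate}
\item[(i)] In case (E), the gains are rational functions of the entries of the blocks.
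\item[(ii)] The expression for a test at $v$, or for an equation of an arc from $v$ to $v'$, involves only edges whose endpoints have position $v$ or $v'$.
\item[(iii)] Each equation has a private edge, which lies in no block, occurs in no other component of $\psi$, and occurs in its own component linearly with nonzero coefficient. For the test $\xi_i(v)=0$ this edge is $u_vc_i$, with coefficient $\lambda_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A test with $i\in\{1,2,3\}$ is immediate, since $u_vc_i$ is then an edge. For $i=0$, apply (\ref{eq:block}) to the frame and the row $u_v$, which is joined to $c_0,c_4,\ldots,c_D$.

For a link $[x,y\,|\,a,b]$, relation (\ref{eq:block}) and the edges $w_ja,w_jb$ give
\[
\bar Y_{ya}\equiv\beta\,\bar Y_{xa},\qquad \bar Y_{yb}\equiv\beta\,\bar Y_{xb},
\]
with the {\em same} nonzero $\beta$, which is determined by the relations of the link and of the frames. Number these coefficients like the links of an arc. Applying (\ref{eq:block}) to the frame of $v$ and the row $t$ gives $\bar Y_{ta}\equiv-\bar Y_{tb}$. Links $1$ to $4$ now yield
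\begin{equation}\label{eq:chain}
\begin{array}{lll}
\bar Y_{sa}\equiv\beta_1\bar Y_{ua}, & \bar Y_{sf}\equiv\beta_1\beta_3\bar Y_{ua}, & \\[2pt]
\bar Y_{sb}\equiv\beta_1\bar Y_{ub}, & \bar Y_{tb}\equiv\beta_1\beta_2\bar Y_{ub}, & \bar Y_{ta}\equiv-\beta_1\beta_2\bar Y_{ub},\\[2pt]
\bar Y_{tf}\equiv-\beta_1\beta_2\beta_3\bar Y_{ub},\ & \bar Y_{th}\equiv-\beta_1\beta_2\beta_3\beta_4\bar Y_{ub},\ & \bar Y_{sh}\equiv-\beta_1\beta_3\beta_4\bar Y_{ub}.
\end{array}
\end{equation}
The last relation uses link $2$ a second time, in reverse, which cancels $\beta_2$. The same relations hold for the primed vertices, with $\beta_1',\beta_2',\beta_3'$ and the same $\beta_4$. Link $5$ therefore gives
\[
\bar Y_{u'a'}\equiv g\,\bar Y_{ua},\qquad \bar Y_{u'b'}\equiv g\,\bar Y_{ub},\qquad
g=\frac{\beta_1\beta_3\beta_5}{\beta_1'\beta_3'} .
\]
These are the equations (\ref{eq:arc}). Their right sides involve only the edges added for this arc and the two frames. The private edges are $w_1a$ and $w_1b$ of link $1$, each of which was used exactly once.
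\end{proof}

\begin{proposition}\label{prop:bound}
Let $G$ be a local extension of $G_0(k,D)$ with $m$ edges. Let $A=C_G(p)$ with $d=D$, or $A=R_G(p)$ with $d=D-1$. For every realization $p$ in $\R^d$ and all $L,M$ of range at most $k/3$,
\begin{equation}\label{eq:main}
\sigma_m(LAM)\leq3\sqrt m\,2^{-k}\,\sigma_1(LAM).
\end{equation}
\end{proposition}

\begin{proof}
First let $p$ be generic. Give position $v$ to the unknowns and tests at $v$ and to the equations of the arcs leaving $v$. In case (C) or (R), Lemma \ref{lem:rel} is a matrix identity
\[
NJ=HA,
\]
where the rows of $J$ are the forms $\xi_i(v)$, and all four matrices have width at most $1$. By Lemma \ref{lem:twist}, $N^\rho J^\rho=H^\rho A^\rho$.

The equations $N^\rho\xi=0$ are equivalent to the twisted system, so the square matrix $N^\rho$ is singular by Proposition \ref{prop:net}(i). Choose $\omega\neq0$ with $\omega^TN^\rho=0$. The private edges give a block diagonal, invertible square submatrix of $H^\rho$ that uses all its rows. Hence $\omega^TH^\rho$ is a nonzero left null vector of $A^\rho$. Dependence of the rows of $A^\rho$ is a closed condition on $p$, so it holds for every $p$.

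If $L$ and $M$ have range at most $k/3$, their widths are at most $k/3+2$ and $k/3$. The widths of $L,A,M$ thus sum to at most $2k/3+3<k$. Therefore $(LAM)^\rho=L^\rho A^\rho M^\rho$ has rank less than $2m$, and Lemma \ref{lem:twist} gives (\ref{eq:main}).
\end{proof}

Inequality (\ref{eq:main}) would be empty if the rows of $A$ were always dependent. The next two sections show that suitable local extensions have independent rows and the largest possible rank.

\section{Rectangular and Gram matrices}
\label{sec:completion}

\subsection{Global completion}

\begin{theorem}\label{thm:main}
Let $d\geq3$ and $k\geq10$. In both the rectangular and the Gram case there is a graph $G$ with $n=\Theta(dk)$ vertices, $m$ edges and maximum degree $O(d)$ that is minimally locally completable and globally completable in rank $d$, and satisfies
\[
\kappa\bigl(L\,C_G(p)\,M\bigr)\geq\frac{2^k}{3\sqrt m}
\]
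for every realization $p$ in $\R^d$ and all $L,M$ of range at most $k/3$.
\end{theorem}

\begin{proof}
We begin with the rectangular case. Choose a spanning tree of $\Gamma_k$ with root $v^-$, and obtain $G$ from $G_0(k,d)$ by adding the following edges.
\begin{enumerate}
\item[(1)] For each node $v$ other than the root, join its columns $c_1,\ldots,c_d$ to the rows $r_1,\ldots,r_d$ of its parent.
\item[(2)] For each arc from $v$ to $v'$, join $s$ to $d-3$ columns of the frame of $v$ other than $a,b$, and $s'$ to $d-3$ columns of the frame of $v'$ other than $a',b'$. Join $f$ and $h$ to the rows $r_1,\ldots,r_{d-3}$ of $v$.
\item[(3)] For each link $[x,y\,|\,a,b]$ of an arc leaving $v$, join each of $w_1,\ldots,w_{d-2}$ to $d-2$ vertices of the frame of $v$ that lie in the class of $a$ and differ from $a,b$.
\end{enumerate}
This is a bipartite local extension.

{\em Counting edges.} We add up the number of edges minus $d$ times the number of vertices. A frame contributes $-d^2$, which is cancelled by (1) except at the root. The row $u_v$ contributes $|T_v|-3$. A link contributes
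\[
d(d+1)+2(d-1)+(d-2)^2-d(2d-1)=2 .
\]
The vertices $t,t'$ contribute $-1$ each, and $s,s',f,h$ contribute $-3$ each. An arc thus contributes $16-2-12=2$, and (\ref{eq:square}) gives $m=dn-d^2$.

{\em Reconstructing the realization.} Let $p$ be generic, let $X_E=(X_e)_{e\in E}$, and let $P$ be the $d\times d$ matrix of the row vectors of the root frame. Call a number {\em known} if it lies in the field $\mathbb{Q}(X_E,P)$, and a vertex known if its coordinates are. A vertex is known as soon as its products with $d$ known vertices are known. We show that all vertices are known.

The columns of the root frame are known from its block. Going down the tree, (1) determines $c_1,\ldots,c_d$ in each frame, and the block then determines its rows and $c_0$. By Lemma \ref{lem:rel} in case (E) and regularity, all $\xi_i(v)$ are known. Hence every $u_v$ is known.

Now consider an arc. By (\ref{eq:chain}), the products of $s,t$ with $a,b,f,h$ are known, and so are those of $s',t'$ with $a',b',f,h$. In particular $t$ and $t'$ are known. By (2), the products of $p_s$ with $d-1$ frame columns are known. Let $U$ be the hyperplane these columns span, and define $U'$ in the same way for $s'$. By genericity $U\neq U'$, and a known basis of $U\cap U'$ together with $p_f,p_h$ is a basis of $\R^d$. The products of this basis with the $d+1$ rows
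\[
s,\ t,\ s',\ t',\ r_1,\ldots,r_{d-3}
\]
are all known. The linear relation among these rows therefore has known, nonzero coefficients. It follows that $p_s+\beta p_{s'}$ is known for some known $\beta\neq0$. So the products of $p_s$ with the columns spanning $U'$ are known too. Since $U+U'=\R^d$, the vertex $s$ is known, and then so are $s'$, $f$ and $h$.

Finally, in each link the vertices $w_1,\ldots,w_{d-2}$ have $d$ known neighbors by (3). The relation of the block determines $w_{d-1}$, and the block determines $z_1,\ldots,z_d$.

Thus the polynomial map $\Phi:\R^{dn}\to\R^{dn}$, $p\mapsto(X_E,P)$, has a rational inverse $\Psi$. Its Jacobian is generically invertible, so $C_G(p)$ has generic rank $m=dn-d^2$. Suppose that $p$ is generic and that $p'$ has the same observed entries. The entries of the root frame form a matrix of rank $d$, so $P'$ is invertible. Applying an invertible linear map to the rows of $p'$, and its inverse transpose to the columns, we may assume that $P'=P$. Then $\Phi(p')=\Phi(p)$. The denominators of $\Psi$ do not vanish at this point, so $p'=p$. Hence $G$ is globally completable.

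{\em The Gram case.} Add to $G$ all $\binom{d+1}2$ edges and loops among the rows of the root frame. This is again a local extension, now with $dn-\binom d2$ edges. A motion in the generic null space has the form $(Sp_x,-S^Tp_a)$ because of the bipartite edges, and the new edges force $S+S^T=0$. So the graph is minimally locally completable. If $p'$ has the same observed entries as a generic $p$, the new edges allow us to assume $P'=P$ after an orthogonal transformation. Then $p'=p$ as before.

In both cases the bound on $\kappa$ is Proposition \ref{prop:bound}.
\end{proof}

\subsection{Sensitivity to noise}

The matrix $C_G(p)$ depends on a factorization of $X$. The next statement concerns only the entries, and it assumes no genericity.

\begin{theorem}\label{thm:noise}
Let $G$ be either of the graphs constructed in Theorem \ref{thm:main}. For every realization $p$ in $\R^d$ and every $\delta>0$ there is a realization $p'$ in $\R^d$ whose products satisfy
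\[
|X'_e-X_e|\leq\delta\quad\mbox{for all }e\in E,
\qquad
|X'_{xa}-X_{xa}|\geq2^{k-2}\delta
\]
for some row $x$ and some column $a$.
\end{theorem}

\begin{proof}
Use the bipartite observed entries and $P$ as independent coordinates, through $\Psi$. Let $c_i$ and $\lambda_i$ belong to the frame of $v^*$, let $u=u_{v^*}$, and let $r$ be a row of the frame of the parent of $v^*$.

By Lemma \ref{lem:rel}, the coordinate $X_{uc_0}$ enters the system $N\xi=\psi$ only on the right side of the test $\xi_0(v^*)$, with coefficient $1$. By Proposition \ref{prop:net}(ii), the entry $X_{uc_1}=\xi_1(v^*)/\lambda_1$ is therefore an affine function of this coordinate, with slope $4^k/\lambda_1$. On the other hand,
\[
X_{rc_0}=-\lambda_1X_{rc_1}-\cdots-\lambda_dX_{rc_d}
\]
is an affine function of the coordinate $X_{rc_1}$, with slope $-\lambda_1$. Whatever $\lambda_1$ is, one of the two slopes has absolute value at least $2^k$.

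Choose a generic $p^0$ whose products are all within $\delta/4$ of those of $p$. In $\Phi(p^0)$, increase the coordinate with the larger absolute slope by some $\tau\in[\delta/2,3\delta/4]$, avoiding the finitely many values at which a denominator of $\Psi$ vanishes. Let $p'$ be the image of this point under $\Psi$. Since $P$ is unchanged, so are the additional entries observed in the Gram case. Every observed entry of $p'$ is within $\delta$ of that of $p$, while $X_{uc_1}$ or $X_{rc_0}$ differs by at least $2^{k-1}\delta-\delta/4\geq2^{k-2}\delta$.
\end{proof}

\section{Rigidity matrices}
\label{sec:rigid}

The same graph $G_0$, with $D=d+1$, can be used as a bar and joint framework.

\begin{theorem}\label{thm:rigid}
Let $d\geq4$ and $k\geq10$. There is a graph $G$ with $n=\Theta(dk)$ vertices, $m$ edges and maximum degree $O(d)$ that is minimally rigid in $\R^d$ and satisfies $\kappa(L\,R_G(p)\,M)\geq2^k/(3\sqrt m)$ for every realization $p$ in $\R^d$ and all $L,M$ of range at most $k/3$.
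\end{theorem}

\begin{proof}
Let $D=d+1$ and let $p$ be generic. The graph of all pairs of distinct vertices with equal or adjacent positions is rigid, since it is obtained by gluing complete graphs along at least $d$ vertices. If the edges of $G_0(k,D)$ are independent, they therefore extend to a minimally rigid local extension, and Proposition \ref{prop:bound} finishes the proof.

To prove independence, we construct a set $Q$ of pairs on which the values $Y_{xa}$ of case (R) can be prescribed arbitrarily. Velocities correspond bijectively to families $(\phi_x)$ with $\phi_x(q_x)=0$ for all $x$, which we call {\em admissible}. We first attain the values without regard to admissibility, and then correct the family by a bilinear form. Three observations are used.
\begin{itemize}
\item On a block $W\times Z$, given the $\phi_x$ for $x\in W$, a functional $\phi_z$ attaining prescribed values $Y_{xz}$ exists if and only if $\sum_x\alpha_xY_{xz}=\sum_x\alpha_x\phi_x(q_z)$. The $q_z$ form a basis, so this can be arranged for all $z\in Z$ by choosing any one of the $\phi_x$.
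\item A $j$-dimensional space of quadratic forms on $\R^D$ attains arbitrary values at up to $j$ points $q_x$, provided the coordinates of the $p_x$ are algebraically independent over a field of definition of the space.
\item Since $D\geq5$, we have $\binom{D+1}2\geq2D+5$.
\end{itemize}

{\em Frames.} For each node $v$, put into $Q$ the edges of its frame and the pairs $u_vc_1,\ldots,u_vc_D$. For each of the at most three vertices $t$ or $t'$ joined to this frame, also put in its $D-1$ edges to the frame and the pair $tb$ or $t'b'$. These pairs involve at most $2D+5$ vertices, and different nodes involve disjoint sets of vertices. The values on the frame can be attained by the first observation. Those at each further row $x$ can be attained by choosing $\phi_x$, because $x$ lies in exactly $D$ of the pairs. For a bilinear form $B$, now add $B(q_c,\cdot)$ to $\phi_c$ for each column $c$, and $-B(\cdot,q_x)$ to $\phi_x$ for each row $x$. By (\ref{eq:phi}) the prescribed values do not change, while each $\phi_x(q_x)$ changes by $\pm B(q_x,q_x)$. The other two observations provide a $B$ that makes the family admissible.

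{\em Arcs.} For each arc, add the vertices $s,s',f,h$ in this order, with the pairs $sa$, $sb$, $s'a'$, $s'b'$ and $\{s,t,s',t'\}\times\{f,h\}$. Each new vertex comes with at most $4\leq d$ pairs, so independence is preserved.

{\em Links.} For each link $[x,y\,|\,a,b]$, add all its edges except $w_{D-1}a$ and $w_{D-1}b$. We attain their values by moving only the $2D-1$ new vertices. Choose $\phi_{w_1},\ldots,\phi_{w_{D-2}}$ to fit the edges to $a$ and $b$. Then choose $\phi_{w_{D-1}}$ and the $\phi_z$ by the first observation. Next add $B(q_w,\cdot)$ to each $\phi_w$ and $-B(\cdot,q_z)$ to each $\phi_z$, where
\[
B(q_x,\cdot)=B(q_y,\cdot)=0,\qquad B(\cdot,q_a)=B(\cdot,q_b)=0 .
\]
This changes no value on the link. Take a basis of $\R^D$ that begins with $q_x,q_y,q_a,q_b$. The quadratic forms of these $B$ include all monomials except the three in the first two coordinates and the three in the next two. They form a space of dimension $\binom{D+1}2-6\geq2D-1$, so the family can again be made admissible.

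The forms indexed by $Q$ are thus independent. Compared with $E(G_0)$, the set $Q$ has $3-|T_v|$ more pairs at each node. At each arc it has $14$ additional pairs and omits $16$ edges. By (\ref{eq:square}), $|Q|=|E(G_0)|$. By Lemma \ref{lem:rel} and regularity, every $\xi_i(v)$ is $\equiv0$. Then (\ref{eq:chain}) shows that every form indexed by $Q$ lies in the span of the forms indexed by $E(G_0)$. The latter are therefore independent.
\end{proof}

The normalized rigidity matrix has the form $LR_G(p)$ with $L$ diagonal, and satisfies $\sigma_1^2\leq2m$. As a by-product, these graphs have $d$-dimensional algebraic connectivity $\sup_p\sigma_m^2\leq18m^24^{-k}$. For fixed $d\geq4$ and large $k$, this is below the order $n^{-2}$ predicted in \cite[Conjecture 1.8]{LNPR}.

\section{Upper bounds}
\label{sec:upper}

Fix $d$. The range $\Theta(n)$ in Theorems \ref{thm:main} and \ref{thm:rigid} is optimal up to a constant factor. Indeed, every matrix has range at most $n$, and $L=(AA^T)^{-1/2}$ gives condition number $1$ when the rows of $A$ are independent. The exponent $\Theta(n)$ is optimal as well, and a random realization attains it with no preconditioning.

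\begin{proposition}\label{prop:gauss}
Let $A$ be the completion or rigidity matrix of a graph with $m$ edges, and let $r\geq2$ be its generic rank. If the coordinates of $p$ are independent standard Gaussians and $0<\varepsilon<1/3$, then with probability at least $1-3\varepsilon$,
\[
\kappa(A)\leq\sqrt m\,\bigl(128\,d\,\varepsilon^{-5}\bigr)^{r/2}.
\]
\end{proposition}

\begin{proof}
Choose an $r\times r$ submatrix $A'$ whose determinant $F$ is a nonzero polynomial. It has integer coefficients and is homogeneous of degree $r$ in the coordinates $t_1,\ldots,t_{dn}$ of $p$. Factor $F$ as a polynomial in $t_1$, factor its leading coefficient as a polynomial in $t_2$, and continue. The last leading coefficient is a nonzero integer. So, almost surely, $|F|$ is at least a product of $r$ factors $|t_i-z|$, where each $z\in\mathbb{C}$ depends only on the coordinates after $t_i$.

For fixed $z$ we have $\Pr\{|t_i-z|^{-1/2}>y\}\leq y^{-2}$, and hence $\mathbb{E}|t_i-z|^{-1/2}\leq2$. H\"older's inequality gives $\mathbb{E}|F|^{-1/(2r)}\leq2$. Each row of $A$ has expected squared norm at most $4d$. By Markov's inequality, with probability at least $1-3\varepsilon$,
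\[
|F|\geq(\varepsilon/2)^{2r},\qquad \|A'\|_F^2\leq4dr/\varepsilon,\qquad \|A\|_F^2\leq4dm/\varepsilon .
\]
The inequality of arithmetic and geometric means then gives
\[
\sigma_r(A)\geq\sigma_r(A')\geq|F|\left(\frac{\|A'\|_F^2}{r-1}\right)^{-(r-1)/2}\geq(\varepsilon/2)^{2r}(8d/\varepsilon)^{-(r-1)/2},
\]
and the claim follows from $\sigma_1(A)\leq\|A\|_F$.
\end{proof}

For rectangular matrices, the assumption $d\geq3$ in Theorem \ref{thm:main} is necessary. This follows by making Bernstein's degeneration quantitative.

\begin{proposition}\label{prop:two}
If a bipartite graph on $n$ vertices is locally completable in rank $d\leq2$, in the rectangular sense, then there are a realization $p$ and invertible diagonal matrices $L,M$ with $\kappa(L\,C_G(p)\,M)\leq n^{3/2}$.
\end{proposition}

\begin{proof}
Let $E'\subseteq E$ index a basis of the generic row space, and suppose that $d=2$. Orient $E'$ as in Theorem \ref{thm:bernstein}, and number the vertices by $\pi:V\to\{1,\ldots,n\}$, increasing along the orientation. The edges directed from rows to columns form a forest, since a cycle among them would alternate. The same holds for the edges directed from columns to rows.

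For $\tau>0$, put $p_x=(1,\tau^{-\pi(x)})$ on rows and $p_a=(1,\tau^{\pi(a)})$ on columns. Let $M$ have the coordinates of $p$ on its diagonal. Let $L_{ee}=1/X_e$ for $e\in E'$, and $L_{ee}=\tau/X_e$ otherwise. For $xa\in E'$, the corresponding row of $LC_G(p)M$ equals $(1,y)/(1+y)$ at both endpoints, where $y=\tau^{\pi(a)-\pi(x)}$. As $\tau\to0$, the matrix tends to the direct sum of the unsigned incidence matrices of the two forests, together with zero rows. For $d=1$, the set $E'$ is a spanning tree, and the choice $p_x=1$ gives the same conclusion with one forest.

Forests are bipartite, so the $|E'|$ nonzero singular values of the limit are square roots of Laplacian eigenvalues. By Theorem \ref{thm:fiedler} they lie between $2/n$ and $\sqrt n$. Any sufficiently small $\tau$ will do.
\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

From rank three on, a pattern can determine every generic matrix by a rational formula and still determine no matrix stably. On such patterns, the condition number at a random realization, as used in the test of \cite{SC}, is $2^{\Theta(n)}$ for fixed $d$. Neither a better realization nor a preconditioner of range $cn$ improves this by more than a constant factor in the exponent. Tests in exact arithmetic are not affected.

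The results have limits. They do not cover preconditioners that act across the whole graph, such as triangular solves, deflation or coarse-grid corrections. Our graphs are specially constructed and have no redundant edges, so they do not conflict with the good behavior observed in \cite{SC} on random patterns. Theorem \ref{thm:noise} concerns absolute errors, not errors relative to each entry. We have not determined whether Theorem \ref{thm:noise} has an analogue in rank two, where the realizations of Proposition \ref{prop:two} are very badly scaled. Nor do our constructions reach Gram matrices of rank two or frameworks in $\R^3$.

\end{document}
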